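# Existence of non-Gaussian responses with a prescribed inverse correlation structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating equation methods specify marginal models and a structure for the inverse correlation matrix, but no joint distribution. For discrete responses there may be no such distribution. We give a sufficient condition for existence that applies to any number of sites and any nondegenerate margins with finite variance. Each partial correlation is divided by a pairwise bound, which for binary data is the Fréchet bound, and the resulting nonnegative matrix must have spectral radius at most one. The proof yields an exact sampler. In particular, every nonsingular correlation matrix with nonnegative partial correlations is attainable with every common margin. The threshold cannot be raised: for Bernoulli(1/2) margins, deciding existence is NP-hard when the radius is at most $1+\varepsilon$, for each $\varepsilon>0$. We also determine the graphs on which the Fréchet bounds alone suffice for binary responses with nonnegative partial correlations.

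*Keywords:* Basis matrices; Correlated binary data; Cut polytope; Fréchet bounds; M-matrix

*AMS subject classification:* 62H20, 62H05

## 1. Introduction

Generalized estimating equations [13] allow correlated responses to be analyzed without a likelihood. Qu et al. [21] expand the inverse correlation matrix in known basis matrices. Zheng et al. [24] let the coefficients vary over time and vanish on subintervals, and apply the model to normal and binary responses. In their setting the correlation is itself the target of inference. It therefore matters whether any random vector has the stated margins and correlation. If none does, the fitted model describes no population, and it cannot be simulated from.

Positive definiteness settles the question for normal margins. Binary responses must also obey the pairwise Fréchet bounds [19], and these are not sufficient in general [2]. For Bernoulli(1/2) margins the attainable matrices form the cut polytope [6], and the membership problem is NP-complete [18]. Chaganty and Joe [1] discuss the consequences of such constraints for estimating equations.

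The positive results closest to ours concern special structures or particular generators. The Fréchet bounds suffice for nonnegative exchangeable and first-order autoregressive correlations [2, 8]. The generator of Emrich and Piedmonte [5] works when a latent normal correlation matrix is positive semidefinite. The conditional linear family of Qaqish [20] works when the successive linear regressions stay in $[0,1]$, which depends on how the sites are ordered. For uniform margins, every correlation matrix is attainable up to dimension nine [4], but not from dimension twelve on [23]. Koike et al. [10] identify the correlation matrices that are invariant under common transformations of continuous margins with the clique partition polytope.

We show that a general existence condition can be read from the inverse correlation matrix. It involves one spectral radius, places no restriction on the dimension or the graph, and allows unequal margins and both signs of dependence. For a common margin, it holds for every conditional autoregression with nonnegative weights. For binary and Poisson responses it gives a convex constraint on the basis coefficients. Immediately above the threshold, the problem for symmetric margins already contains the unrestricted problem.

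Several ingredients are known. Sequential linear regression is Qaqish's idea [20], and copying a randomly chosen predecessor goes back to discrete autoregressions [7]. The unweighted spectral condition is the walk-summability of Malioutov et al. [16], and our elimination lemma is a weighted form of the closure of M-matrices under Schur complements [3]. The new step is that a Perron vector supplies an order in which all the regressions can be realized.

Section 2 defines the radius and Section 3 states the results. Section 4 describes the sampler and the constraint for time-varying models. Section 5 works out two examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Background

Consider responses $Y_1,\dots,Y_m$ of one subject at $m$ sites, with marginal distributions $F_1,\dots,F_m$ that may depend on covariates. Write $Z_i$ for $Y_i$ standardized to mean zero and variance one. A correlation matrix $\mathbf R$ is *attainable* if some random vector with these margins has correlation matrix $\mathbf R$.

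The basis matrix model at time $t$ is
$$\mathbf K(t)=\sum_{d=0}^D\alpha_d(t)\mathbf M_d ,\tag{1}$$
where the $\mathbf M_d$ are known symmetric matrices. We let $\mathbf R(t)$ be the correlation matrix obtained by rescaling $\mathbf K(t)^{-1}$. This includes the case $\mathbf K(t)=\mathbf R(t)^{-1}$ of [24]. Until Section 4.3 the time is fixed. The partial correlations are
$$\pi_{ij}=-K_{ij}/\sqrt{K_{ii}K_{jj}}\quad(i\ne j),\qquad \pi_{ii}=0,$$
and are unaffected by the rescaling.

We call $\mathbf R$ *attractive* if it is positive definite and all $\pi_{ij}\ge0$. These are the correlation matrices of totally positive normal distributions [9], and their entries are nonnegative. Exchangeable and AR(1) matrices with parameter in $[0,1)$ are attractive.

### 2.2. The compatibility radius

Write $X\le_{cx}X'$ if $\mathrm E\phi(X)\le \mathrm E\phi(X')$ for all convex $\phi$. For a sign $s=\pm1$, define
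$$c_{ij}^{s}=\max\{c\ge0:\ s\,c\,Z_j\le_{cx}Z_i\}.\tag{2}$$
This number depends only on $F_i$ and $F_j$, and lies in $[0,1]$. It is the steepest linear regression of $Z_i$ on $sZ_j$ that the two margins permit. Put
$$w_{ij}(x)=|x|/c_{ij}^{\operatorname{sgn}x}\quad(x\neq0),\qquad w_{ij}(0)=0 .$$

The *compatibility radius* $\varrho$ is the spectral radius of the nonnegative matrix
$$\mathbf W=\{w_{ij}(\pi_{ij})\},$$
with $\varrho=\infty$ if an entry is infinite. Replacing the $c^s_{ij}$ by lower bounds can only increase $\varrho$. We write $\varrho_0$ for the spectral radius of $(|\pi_{ij}|)$.

## 3. Existence property

We use the following conditions.

(C1) Each $F_i$ is nondegenerate and has finite variance.

(C2) The correlation matrix $\mathbf R$ is positive definite.

(C3) The compatibility radius satisfies $\varrho\le1$.

Condition (C1) is assumed throughout. For two binary responses, (C3) is exactly the Fréchet condition.

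**Theorem 1.** *Under (C1)–(C3), $\mathbf R$ is attainable with margins $F_1,\dots,F_m$. The sites can be ordered, and the joint law chosen, so that the conditional mean of each response given its predecessors is affine.*

**Corollary 1.** *Suppose that the margins agree up to location and positive scale.*

*(a) Every attractive $\mathbf R$ is attainable. Moreover, there is a random partition of the sites such that $R_{ij}=\Pr(i\text{ and }j\text{ lie in the same block})$. Both statements extend to convex combinations of entrywise products of attractive matrices.*

*(b) If the margins are symmetric, every positive definite $\mathbf R$ with $\varrho_0\le1$ is attainable.*

Part (a) covers subject-level covariates, as in the fMRI analysis of [24], and gamma regression with a common shape and arbitrary covariates. It places all attractive matrices in the clique partition polytope. Part (b) with uniform margins shows that these matrices are Spearman correlation matrices. They also lie in the cut polytope, which is the set of Kendall correlation matrices [17].

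**Corollary 2.** *(a) Let the responses be binary with $\eta_i=\operatorname{logit}\mathrm EY_i$, or Poisson with $\eta_i=\ln \mathrm EY_i$. Let $\mathbf R$ be attractive with condition number at most $\kappa$. If $|\eta_i-\eta_j|\le2/\kappa$ whenever $\pi_{ij}\ne0$, then $\mathbf R$ is attainable.*

*(b) Let the responses be binary, and let $\mathbf R_0$ be the matrix of same-block probabilities of a random partition, for example an attractive matrix. Then $\tau\mathbf R_0+(1-\tau)\mathbf I$ is attainable whenever $0\le\tau\le\min_{i,j}c^+_{ij}$.*

The bound in (a) does not involve $m$, and it restricts only neighboring sites. For binary responses it is optimal up to a factor that tends to two as $\kappa\to\infty$. Indeed, two sites with condition number $\kappa>1$ require $|\eta_1-\eta_2|\le2\ln\{(\kappa+1)/(\kappa-1)\}$.

The next theorem shows that the constant in (C3) cannot be increased. For a common symmetric margin, $\varrho=\varrho_0$.

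**Theorem 2.** *Fix $\varepsilon>0$.*

*(a) Every positive definite correlation matrix $\mathbf R_0$ is a principal submatrix of a positive definite correlation matrix $\mathbf R$ with $\varrho_0\le1+\varepsilon$ such that, for every common symmetric margin, $\mathbf R$ is attainable if and only if $\mathbf R_0$ is.*

*(b) For Bernoulli(1/2) margins, some positive definite matrices with $\varrho\le1+\varepsilon$ are unattainable. Given a rational positive definite $\mathbf K$ with $\varrho\le1+\varepsilon$, deciding whether the corresponding $\mathbf R$ is attainable is NP-hard.*

Finally, we determine when simpler checks suffice. We say that $\mathbf R$ is *supported on* a graph $G$ if $\pi_{ij}=0$ for all nonadjacent $i,j$.

**Theorem 3.** *(a) The Fréchet bounds imply attainability for all binary margins and all attractive $\mathbf R$ supported on $G$ if and only if $G$ has no cycle of length four or more.*

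*(b) Give each edge of $G$ a sign $s_{ij}$. All positive definite $\mathbf R$ supported on $G$ with $s_{ij}\pi_{ij}\ge0$ are attainable with Bernoulli(1/2) margins if and only if every cycle has an even number of negative edges.*

In particular, the pairwise check is not enough on a two-dimensional lattice, even for attractive models.

## 4. Implementation

### 4.1. Examples of margins

If the standardized margins coincide, then $c^+_{ij}=1$. If they are also symmetric, then $c^-_{ij}=1$.

For Bernoulli($p_i$) margins put $h_i=\tfrac12\operatorname{logit}p_i$, so that $Z_i$ takes the values $-e^{h_i}$ and $e^{-h_i}$. A centered variable is below $Z_i$ in convex order exactly when it takes values in $[-e^{h_i},e^{-h_i}]$. Hence
$$c^+_{ij}=e^{-|h_i-h_j|},\qquad c^-_{ij}=e^{-|h_i+h_j|}.\tag{3}$$
The Fréchet bounds are precisely $-c^-_{ij}\le R_{ij}\le c^+_{ij}$.

For Poisson margins with means $\mu_i$, we can pass from $Y_j$ to $Y_i$ by binomial thinning if $\mu_i\le\mu_j$, and by adding an independent Poisson variable otherwise. Both regressions are linear, which gives
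$$c^+_{ij}\ge e^{-|\ln\mu_i-\ln\mu_j|/2}.\tag{4}$$

### 4.2. An algorithm

Strassen's theorem [22] states that integrable variables satisfy $X\le_{cx}X'$ if and only if they can be coupled with $\mathrm E(X'\mid X)=X$. Thus there is a Markov kernel $Q^s_{ij}$ that maps the law of $Z_j$ to that of $Z_i$ and has mean $s\,c^s_{ij}z$ at almost every $z$.

Take $\mathbf K=\mathbf R^{-1}$. Let $\beta_{ij}=-K_{ij}/K_{ii}$ for $j\ne i$, and $\beta_{ii}=0$. These are the coefficients of the linear regression of site $i$ on all the others. Put $\mathbf P=\{w_{ij}(\beta_{ij})\}$.

1. Find a vector $\mathbf u$ with positive entries and $\mathbf P\mathbf u\le\mathbf u$. Number the sites so that $u_1\ge\dots\ge u_m$.
2. From $\mathbf R$, compute the coefficients $b_{kj}$, $j<k$, of the linear regression of site $k$ on its predecessors.
3. For $k=1,\dots,m$, choose predecessor $j$ with probability $w_{kj}(b_{kj})$ and draw $Z_k$ from $Q_{kj}^{\operatorname{sgn}b_{kj}}(Z_j,\cdot)$. With the remaining probability, draw $Z_k$ independently from its margin.

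The proof of Theorem 1 shows that $\mathbf u$ exists and that the probabilities in step 3 sum to at most one.

If $\varrho<1$, we may take $\mathbf u=(\mathbf I-\mathbf P)^{-1}\mathbf 1$. Given the constants (2), steps 1 and 2 then cost $O(m^3)$ operations. For attractive $\mathbf R$ and a common margin, $\mathbf u=\mathbf R\mathbf 1$ works. In that case the sites are sorted by decreasing total correlation, and each either copies a predecessor or takes a fresh value.

### 4.3. Constraints on the spline coefficients

Suppose that $w_{ij}$ is computed from lower bounds on $c^s_{ij}$ that are symmetric in $i$ and $j$, such as (3) or (4). For a symmetric matrix $\mathbf K$, define $\mathbf K^\sharp$ by
$$K^\sharp_{ii}=K_{ii},\qquad K^\sharp_{ij}=-w_{ij}(-K_{ij})\quad(i\ne j).$$
Let $\mathcal K$ be the set of $\mathbf K$ for which $\mathbf K^\sharp$ is finite and positive definite.

**Proposition 1.** *The set $\mathcal K$ is a convex cone and is preserved by shrinking off-diagonal entries symmetrically toward zero. Every $\mathbf K\in\mathcal K$ is positive definite and defines an attainable correlation matrix.*

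Expanding the coefficients in (1) in B-splines gives $\mathbf K(t)=\sum_hB^h(t)\mathbf K_h$, with $\mathbf K_h=\sum_d\gamma_{dh}\mathbf M_d$. Suppose that the lower bounds hold at all times. Since B-splines are nonnegative and sum to one, the finitely many convex constraints $\mathbf K_h\in\mathcal K$ ensure attainability at every $t$.

These constraints are compatible with local-feature selection. Suppose that each basis matrix is either diagonal, or nonnegative with zero diagonal, and that the latter have nonpositive coefficients. The constraints are then linear matrix inequalities, and they still hold when any of the latter coefficients are set to zero.

## 5. Two examples

### 5.1. A hub with six neighbors

Let a hub have correlation $1/2$ with each of six sites, whose mutual correlations are $1/4$. This matrix is attractive. Take Bernoulli(1/2) margins.

Thresholding a normal vector requires the latent correlations $\sin(\pi/4)$ and $\sin(\pi/8)$. The latent matrix is indefinite, because $6\sin^2(\pi/4)>1+5\sin(\pi/8)$. The conditional linear family also fails if the hub comes last, since its regression coefficients sum to $4/3$. Our ordering puts the hub first, and each neighbor copies it with probability $1/2$.

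### 5.2. A lattice square

Let $\mathbf A$ be the adjacency matrix of the four-cycle and let $\mathbf R^{-1}=\frac{31}{91}(7\mathbf I-3\mathbf A)$. Adjacent sites have correlation $21/31$ and opposite sites have correlation $18/31$. Give the sites binary margins with means $p,1-p,p,1-p$, where $p\le1/2$.

Here $\varrho=6(1-p)/(7p)$, so Theorem 1 gives existence for $p\ge6/13$. The Fréchet bounds allow all $p\ge21/52$.

At $p=21/52$, the integer $S=Y_2+Y_4-Y_1-Y_3$ would have mean $5/13$ and variance $147/676$. This gives $\mathrm E\{S(S-1)\}=-1/52$, which is impossible. The model is positive definite and passes every pairwise check, but it does not exist.

## 6. Discussion

Modeling the inverse correlation matrix has a benefit beyond computation, because existence can be certified from the same coefficients. For a common margin, positive definiteness and nonpositive off-diagonal entries suffice. With site-specific covariates, a weighted spectral condition suffices.

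Condition (C3) is not necessary for an individual matrix. It is conservative when the means vary and $\varrho_0$ is close to one, as Theorem 3(a) shows for AR(1) matrices. We have not settled whether there is a universal constant $C$ such that $R_{ij}\le(c^+_{ij})^C$ implies attainability for all attractive binary models. Our results concern existence and simulation, and we do not study the sampling properties of estimators constrained as in Section 4.3.

## Appendix

### A.1. Notation and lemmas

By Jensen's inequality, the set of $c$ in (2) is an interval containing zero. It is closed because $\mathrm E(scZ_j-x)_+$ is continuous in $c$. Comparing variances gives $c^s_{ij}\le1$.

**Lemma 1.** *The function $w_{ij}$ is convex and positively homogeneous, hence subadditive, and $w_{ij}(x)\ge|x|$. If $w_{ik}(x)$ and $w_{kj}(y)$ are finite, then $w_{ij}(xy)\le w_{ik}(x)w_{kj}(y)$.*

**Proof.** The first claims follow from the definition. Convex order is transitive and is preserved by multiplication by a real constant. Hence
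$$ss'c^s_{ik}c^{s'}_{kj}Z_j\le_{cx}s\,c^s_{ik}Z_k\le_{cx}Z_i,$$
so $c^{ss'}_{ij}\ge c^s_{ik}c^{s'}_{kj}$. □

**Lemma 2.** *Let $(Z_j)_{j\in A}$ have the prescribed standardized margins and correlation matrix $\mathbf R_{AA}$. For $k\notin A$, put $\mathbf b=\mathbf R_{AA}^{-1}\mathbf R_{Ak}$. If $\sum_{j\in A}w_{kj}(b_j)\le1$, then step 3 of the algorithm produces $Z_k$ with the prescribed margin, with conditional mean $\sum_jb_jZ_j$, and with $\mathrm EZ_kZ_i=R_{ki}$ for all $i\in A$.*

**Proof.** The predecessor is chosen independently of $(Z_j)_{j\in A}$. Every choice gives $Z_k$ the required margin, so the mixture does too. With $s_j=\operatorname{sgn}b_j$, the conditional mean is
$$\sum_{j:\,b_j\neq0} w_{kj}(b_j)\,s_jc^{s_j}_{kj}Z_j=\sum_jb_jZ_j .$$
Therefore $\mathrm EZ_kZ_i=\sum_jb_jR_{ji}=R_{ki}$. □

**Lemma 3.** *Suppose that $\mathbf P\mathbf u\le\mathbf u$ for a positive vector $\mathbf u$. Delete a site $k$ from $\mathbf R$ and $\mathbf u$, and let $\mathbf P'$ and $\mathbf u'$ be the corresponding objects for the remaining sites. Then $\mathbf P'\mathbf u'\le\mathbf u'$.*

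**Proof.** The new inverse correlation matrix is the Schur complement of $K_{kk}$ in $\mathbf K=\mathbf R^{-1}$. Its regression coefficients are
$$\beta'_{ij}=\frac{\beta_{ij}+\beta_{ik}\beta_{kj}}{1-\pi_{ik}^2}\quad(j\neq i,k),\tag{5}$$
where $\pi_{ik}^2=\beta_{ik}\beta_{ki}<1$. By Lemma 1,
$$\begin{aligned}(1-\pi_{ik}^2)\sum_{j\ne i,k}P'_{ij}u_j&\le\sum_{j\ne i,k}P_{ij}u_j+P_{ik}\sum_{j\ne i,k}P_{kj}u_j\\&\le(u_i-P_{ik}u_k)+P_{ik}(u_k-P_{ki}u_i)\\&=(1-P_{ik}P_{ki})u_i .\end{aligned}$$
Since $P_{ik}P_{ki}\ge\pi_{ik}^2$, the claim follows. □

Formula (5) also shows that principal submatrices of an attractive matrix are attractive. Applied to three sites, this gives the known inequality
$$R_{ij}\ge R_{ik}R_{kj}.\tag{6}$$

The last lemma is a discrete form of the extension of a Gaussian field to the edges of a graph, used for example in [15].

**Lemma 4.** *Write a positive definite quadratic form in $\mathbf x$ as $a(x_i-sx_j)^2$ plus a remainder, where $a>0$, $s=\pm1$ and $i\neq j$. Introduce variables $y_1,\dots,y_{N-1}$ and replace that term by*
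$$aN\sum_{l=1}^N(y_l-y_{l-1})^2,\qquad y_0=x_i,\quad y_N=sx_j.$$
*The new form is positive definite. Under the centered normal law with this precision, the law of $\mathbf x$ is unchanged. Given $\mathbf x$, the $y_l$ form a Gaussian random walk bridge with mean $(1-t)x_i+tsx_j$ and variance $t(1-t)/a$, where $t=l/N$.*

**Proof.** Put $e_l=y_l-(1-l/N)y_0-(l/N)y_N$, so that $e_0=e_N=0$. The new form equals the old form plus $aN\sum_l(e_l-e_{l-1})^2$. Thus $(e_l)$ is independent of $\mathbf x$, and is the bridge of a walk with increment variance $1/(aN)$. □

### A.2. Proof of Theorem 1

The matrix $\mathbf W$ is finite and nonnegative, and its zero pattern is symmetric. It is therefore a direct sum of irreducible blocks and zero blocks of order one. Applying the Perron–Frobenius theorem to each block and using (C3), we obtain a positive vector $\mathbf v$ with $\mathbf W\mathbf v\le\mathbf v$.

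Let $\mathbf K=\mathbf R^{-1}$ and $\boldsymbol\Delta=\operatorname{diag}(K_{ii}^{1/2})$. Since $\beta_{ij}=\pi_{ij}(K_{jj}/K_{ii})^{1/2}$, we have $\mathbf P=\boldsymbol\Delta^{-1}\mathbf W\boldsymbol\Delta$. Hence $\mathbf u=\boldsymbol\Delta^{-1}\mathbf v$ satisfies $\mathbf P\mathbf u\le\mathbf u$. Number the sites so that $u_1\ge\dots\ge u_m$.

Fix $k$ and delete the sites $m,\dots,k+1$ in turn. In the remaining system, the regression of site $k$ on all other sites has the coefficients $b_{kj}$. By Lemma 3,
$$\sum_{j<k}w_{kj}(b_{kj})\,u_j\le u_k .$$
As $u_j\ge u_k>0$ for $j<k$, it follows that $\sum_{j<k}w_{kj}(b_{kj})\le1$.

Lemma 2 now constructs $Z_1,\dots,Z_m$ in turn. Restoring the means and variances completes the proof. □

### A.3. Proofs of the corollaries and Proposition 1

The matrix $\boldsymbol\Pi=(\pi_{ij})$ equals $\mathbf I-\boldsymbol\Delta^{-1}\mathbf K\boldsymbol\Delta^{-1}$. If $\mathbf R$ is attractive with condition number at most $\kappa$, then $\boldsymbol\Pi$ is nonnegative, and
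$$\varrho_0=\lambda_{\max}(\boldsymbol\Pi)\le1-\lambda_{\min}(\mathbf K)/\max_iK_{ii}\le1-1/\kappa.\tag{7}$$

**Proof of Corollary 1.** In both parts $\varrho=\varrho_0$, so attainability follows from Theorem 1, using (7) in part (a).

For the partition, run step 3 with labels. Site $k$ joins the block of $j$ with probability $b_{kj}$, and otherwise starts a new block. By induction, it shares a block with $i<k$ with probability $\sum_jb_{kj}R_{ji}=R_{ki}$.

Common refinements of independent partitions give entrywise products, and mixtures give convex combinations. Assigning independent draws from the standardized margin to the blocks attains the resulting matrix. □

**Proof of Corollary 2.** In (a), formulas (3), (4) and (7) give $\varrho\le e^{1/\kappa}(1-1/\kappa)\le1$.

In (b), let $h_0=(\max_i h_i+\min_i h_i)/2$. Use the partition to attain $\mathbf R_0$ by standardized binary variables $Z_i^0$ with common parameter $h_0$. By assumption $\sqrt\tau\le e^{-|h_i-h_0|}$. By (3), we can draw the $Z_i$ conditionally independently, with the required margins and with conditional means $\sqrt\tau Z_i^0$. Then $\mathrm EZ_iZ_j=\tau(\mathbf R_0)_{ij}$ for $i\ne j$. □

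**Proof of Proposition 1.** A symmetric matrix with nonpositive off-diagonal entries is positive definite exactly when its quadratic form is positive on nonzero nonnegative vectors. For such a vector $\mathbf x$, the quantity $\mathbf x^\top\mathbf K^\sharp\mathbf x$ is concave and positively homogeneous in $\mathbf K$. It does not decrease when off-diagonal entries shrink toward zero. This proves the first sentence.

For $\mathbf K\in\mathcal K$ and any $\mathbf x\neq\mathbf 0$, we have $\mathbf x^\top\mathbf K\mathbf x\ge|\mathbf x|^\top\mathbf K^\sharp|\mathbf x|>0$. Finally $\mathbf K^\sharp=\boldsymbol\Delta(\mathbf I-\mathbf W)\boldsymbol\Delta$, where $\mathbf W$ is computed from the lower bounds and is symmetric. Hence $\varrho<1$, and Theorem 1 applies. □

### A.4. Proof of Theorem 2: Reduction to radius $1+\varepsilon$

Let $\mathbf K=\mathbf R_0^{-1}$ and $S_i=\sum_{j\ne i}|K_{ij}|$. With $s_{ij}=-\operatorname{sgn}K_{ij}$,
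$$\mathbf x^\top\mathbf K\mathbf x=\sum_i(K_{ii}-S_i)x_i^2+\sum_{i<j}|K_{ij}|(x_i-s_{ij}x_j)^2 .$$
Split each nonzero term of the second sum into $\lceil4|K_{ij}|\rceil$ equal terms, each with coefficient $a\le1/4$. Apply Lemma 4 to every such term, with $N=1+\lceil1/\varepsilon\rceil$. Let $\tilde{\mathbf K}$ be the resulting precision matrix and $\mathbf R$ its correlation matrix. Then $\mathbf R_0$ is a principal submatrix of $\mathbf R$.

The matrix of absolute partial correlations is similar to the matrix with off-diagonal entries $|\tilde K_{uv}|/\tilde K_{uu}$ and zero diagonal. The row sums of the latter equal one at the new sites. At an original site $i$ the row sum is
$$\frac{NS_i}{K_{ii}+(N-1)S_i}\le\frac N{N-1}.$$
Thus $\varrho_0\le1+\varepsilon$.

If $\mathbf R$ is attainable, so is $\mathbf R_0$. For the converse, consider one of the inserted paths. By Lemma 4, the variance of $y_l$ is
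$$\sigma_l^2=1+t(1-t)\{1/a-2+2s(\mathbf R_0)_{ij}\},\qquad t=l/N.$$
The expression in braces is nonnegative because $a\le1/4$. Hence $\sigma_l^2$ is concave in $l$, and so is $\sigma_l$.

Start from the original sites and add the paths one at a time, each in the order $y_1,\dots,y_{N-1}$. By the Markov property of the bridge, the regression of $y_l$ on all earlier variables is $\theta y_{l-1}+(1-\theta)y_N$, where $l=\theta(l-1)+(1-\theta)N$. After standardization, the absolute values of its coefficients sum to
$$\{\theta\sigma_{l-1}+(1-\theta)\sigma_N\}/\sigma_l\le1.$$
For a common symmetric margin, $w_{ij}(x)=|x|$. Lemma 2 therefore extends any vector attaining $\mathbf R_0$ to one attaining $\mathbf R$. This proves (a). □

### A.5. Proof of Theorem 2: Nonexistence and hardness

The $3\times3$ correlation matrix with off-diagonal entries $-2/5$ is positive definite. It is unattainable by fair signs, since it would give $\mathrm E(Z_1+Z_2+Z_3)^2=3/5<1$. Part (a) yields the first assertion of (b).

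For hardness we use the following result [14]. Given a graph $H$ on $\{1,\dots,n\}$ and a rational $k\ge1$, it is NP-hard to decide whether the fractional chromatic number of $H$ is at most $k$. This property is equivalent to the existence of a random independent set $I$ with $\Pr(i\in I)\ge1/k$ for all $i$. By random deletion of vertices, we may require equality.

We encode this problem by a correlation matrix whose inverse has polynomially bounded entries. The encoding is in the spirit of [18]. Define a symmetric matrix $\mathbf T$, indexed by $0,\dots,n$, by
$$T_{00}=1,\qquad T_{0i}=1/k,\qquad T_{ii}=4n\quad(i\ge1).$$
For distinct $i,j\ge1$, put $T_{ij}=0$ if they are adjacent and $T_{ij}=1$ otherwise. Let $\mathbf q$ be the diagonal of $\mathbf T$, and $\delta=1/(4\|\mathbf q\|^2)$.

We claim that $I$ exists if and only if some $\{0,1\}$-valued random vector $\boldsymbol\xi$ has $\mathrm E\boldsymbol\xi\boldsymbol\xi^\top=\delta\mathbf T$. Given $\boldsymbol\xi$, take $I=\{i\ge1:\xi_i=1\}$ conditionally on $\xi_0=1$. Conversely, given $I$, assign weights to sets as follows.

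- Start with the law of $I\cup\{0\}$.
- Add weight $1-\Pr(i,j\in I)$ to each nonadjacent pair $\{i,j\}$.
- Each $i\ge1$ is now covered with weight at most $n$. Add weight to $\{i\}$ to bring this to $4n$.

These weights have second-moment matrix $\mathbf T$, and their total is at most $\operatorname{tr}\mathbf T\le1/\delta$. Multiply them by $\delta$ and put the remaining mass on the empty set. This proves the claim.

Next we use the standard correspondence between correlation and cut polytopes [11]. Add an index $*$, and define a symmetric matrix $\mathbf R_0$ with unit diagonal by
$$(\mathbf R_0)_{*i}=g_i=1-2\delta q_i,\qquad(\mathbf R_0)_{ij}=1-2\delta q_i-2\delta q_j+4\delta T_{ij}.$$
This matrix is attainable by fair signs exactly when $\boldsymbol\xi$ exists. In one direction take $\xi_i=(1-Z_*Z_i)/2$. In the other take an independent fair sign $Z_*$ and $Z_i=Z_*(1-2\xi_i)$.

For $\mathbf x=(x_0,\mathbf y)$ we have
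$$\mathbf x^\top\mathbf T\mathbf x\ge x_0^2-2\sqrt n\,|x_0|\,\|\mathbf y\|+3n\|\mathbf y\|^2\ge\tfrac12\|\mathbf x\|^2 .$$
The Schur complement of the $(*,*)$ entry of $\mathbf R_0$ is therefore $4\delta\mathbf T-4\delta^2\mathbf q\mathbf q^\top\succeq\delta\mathbf I$, so $\mathbf R_0$ is positive definite. Since $|g_i|\le1$, block inversion gives
$$\|\mathbf R_0^{-1}\|\le1+(n+2)/\delta=O(n^4).$$

For fixed $\varepsilon$, the construction in A.4 thus produces in polynomial time a rational $\tilde{\mathbf K}$ with $\varrho\le1+\varepsilon$. Its correlation matrix is attainable exactly when the fractional chromatic number of $H$ is at most $k$. □

### A.6. Proof of Theorem 3

**Sufficiency in (a).** We first show that an attractive $3\times3$ matrix satisfying the Fréchet bounds is attainable, using the usual description of trivariate binary laws [2].

Let $p_{ij}$ be the required value of $\mathrm EY_iY_j$. The eight cell probabilities are affine functions of $z=\Pr(111)$. The slope is $1$ for cells with an odd number of ones and $-1$ for the others. A valid $z$ exists if every sum of an odd cell and an even cell is nonnegative.

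For cells differing in one coordinate, this sum is a bivariate probability, which is nonnegative by the Fréchet bounds. For opposite cells it is, up to relabeling, one of
$$1-p_1-p_2-p_3+p_{12}+p_{13}+p_{23},\qquad p_1-p_{12}-p_{13}+p_{23}.$$
The first is nonnegative under independence and increases with the correlations. The second increases with $R_{23}$. It is nonnegative at $R_{23}=R_{12}R_{13}$, because this value is attained by making $Y_2$ and $Y_3$ independent given $Y_1$. By (6), both sums are nonnegative.

If $G$ has no cycle of length four or more, each of its blocks (maximal connected subgraphs without a cut vertex) has at most three vertices. Each block's correlation matrix is therefore attainable.

Build each component by attaching one block at a time at a cut vertex $k$, making the new variables independent of the old ones given $Y_k$. Regression on a binary variable is linear, so an old site $i$ and a new site $j$ have correlation $R_{ik}R_{kj}$. This equals $R_{ij}$ by the Gaussian global Markov property [12], because $k$ separates $i$ from $j$. Different components are taken to be independent.

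**Necessity in (a).** Suppose that $G$ has a cycle of length $\ell\ge4$. Subdivide one edge of the example in Section 5.2 by Lemma 4, with $N=\ell-3$ and with $a$ equal to the absolute value of that entry of the precision matrix. This gives an attractive matrix supported on the cycle, with positive entries.

By (6), $d_{ij}=-\ln R_{ij}$ is a metric. By (3), the Fréchet bounds state that $|h_i-h_j|\le d_{ij}$. They hold on the four original sites with $p=21/52$. They hold on the whole cycle if we put $h_v=\min_i(h_i+d_{iv})$, with the minimum over those four sites. Make all other vertices of $G$ independent. The resulting model satisfies the Fréchet bounds and contains an unattainable submodel.

**Part (b).** If every cycle has an even number of negative edges, there are signs $e_i$ with $s_{ij}=e_ie_j$. The matrix $(e_ie_jR_{ij})$ is then attractive. Attain it by fair signs using Corollary 1, and multiply the $i$th coordinate by $e_i$.

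Otherwise, take a cycle with an odd number of negative edges. The unattainable $3\times3$ matrix in A.5 has three negative partial correlations. Subdivide one of its edges by Lemma 4 to reach the length of the cycle. The product of the edge signs remains negative, so changing the signs of coordinates matches the prescribed pattern. Making the other vertices independent gives an unattainable matrix with the required support and signs. □

## References

[1] N.R. Chaganty, H. Joe, Efficiency of generalized estimating equations for binary responses, J. R. Stat. Soc. Ser. B 66 (2004) 851–860.

[2] N.R. Chaganty, H. Joe, Range of correlation matrices for dependent Bernoulli random variables, Biometrika 93 (2006) 197–206.

[3] D.E. Crabtree, Applications of M-matrices to non-negative matrices, Duke Math. J. 33 (1966) 197–208.

[4] L. Devroye, G. Letac, Copulas with prescribed correlation matrix, in: Séminaire de Probabilités XLVII, Springer, 2015, pp. 585–601.

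[5] L.J. Emrich, M.R. Piedmonte, A method for generating high-dimensional multivariate binary variates, Amer. Statist. 45 (1991) 302–304.

[6] M. Huber, N. Marić, Bernoulli correlations and cut polytopes, arXiv:1706.06182, 2017.

[7] P.A. Jacobs, P.A.W. Lewis, Stationary discrete autoregressive-moving average time series generated by mixtures, J. Time Series Anal. 4 (1983) 19–36.

[8] W. Jiang, S. Song, L. Hou, H. Zhao, A set of efficient methods to generate high-dimensional binary data with specified correlation structures, Amer. Statist. 75 (2021) 310–322.

[9] S. Karlin, Y. Rinott, M-matrices as covariance matrices of multinormal distributions, Linear Algebra Appl. 52/53 (1983) 419–438.

[10] T. Koike, L. Lin, R. Wang, Invariant correlation under marginal transforms, J. Multivariate Anal. 204 (2024) 105361.

[11] M. Laurent, M.M. Deza, Geometry of Cuts and Metrics, Springer, Berlin, 1997.

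[12] S.L. Lauritzen, Graphical Models, Oxford University Press, 1996.

[13] K.Y. Liang, S.L. Zeger, Longitudinal data analysis using generalized linear models, Biometrika 73 (1986) 13–22.

[14] C. Lund, M. Yannakakis, On the hardness of approximating minimization problems, J. ACM 41 (1994) 960–981.

[15] T. Lupu, From loop clusters and random interlacements to the free field, Ann. Probab. 44 (2016) 2117–2146.

[16] D.M. Malioutov, J.K. Johnson, A.S. Willsky, Walk-sums and belief propagation in Gaussian graphical models, J. Mach. Learn. Res. 7 (2006) 2031–2064.

[17] A.J. McNeil, J.G. Nešlehová, A.D. Smith, On attainability of Kendall's tau matrices and concordance signatures, J. Multivariate Anal. 191 (2022) 105033.

[18] I. Pitowsky, Correlation polytopes: their geometry and complexity, Math. Program. 50 (1991) 395–414.

[19] R.L. Prentice, Correlated binary regression with covariates specific to each binary observation, Biometrics 44 (1988) 1033–1048.

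[20] B.F. Qaqish, A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations, Biometrika 90 (2003) 455–463.

[21] A. Qu, B.G. Lindsay, B. Li, Improving generalised estimating equations using quadratic inference functions, Biometrika 87 (2000) 823–836.

[22] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423–439.

[23] B. Wang, R. Wang, Y. Wang, Compatible matrices of Spearman's rank correlation, Statist. Probab. Lett. 151 (2019) 67–72.

[24] X. Zheng, L. Xue, A. Qu, Time-varying correlation structure estimation and local-feature detection for spatio-temporal data, J. Multivariate Anal. 168 (2018) 221–239.
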